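# The Computational Price of Consistency in Masked Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked model predicts any hidden token from any set of visible ones. Its predictions are usually not the conditionals of a single joint distribution, so different decoding orders generate different distributions. The known general ways to remove this inconsistency sum over all completions of the masked positions. We ask whether an efficient repair exists when it may choose any joint distribution that fits the data, and we settle the question for repairs that use the model as a black box. There are binary data distributions on $n$ tokens, with masked models whose every prediction has exponentially small relative error, for which an exactly consistent repair needs $2^{\Omega(n)}$ calls or loses $\Omega(1)$ nats per token. This remains true after unlimited preprocessing into $2^{n/2}$ bits. If consistency is required only for masks of at most $L$ positions, with $\log n\ll L\ll n$, the optimal number of calls is $2^{(1+o(1))L}$, which enumeration attains. If an inconsistency of $\delta$ is tolerated, importance sampling needs order $\delta^{-2}$ calls, and we prove that this exponent is optimal. We also determine the optimal constant with which consistency under adjacent swaps implies global consistency.

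## 1. Introduction

Masked prediction underlies masked language models (Devlin et al., 2019), any-order autoregressive models (Uria et al., 2014) and their diffusion counterparts (Hoogeboom et al., 2022). One network supplies the conditional distribution of every token given every subset of the others. It can therefore fill arbitrary gaps and decode in any order. However, nothing forces these exponentially many conditionals to agree, and in trained models they do not (Goyal et al., 2022; Torroba Hennigen and Kim, 2023; Majid et al., 2025). The probability of a sequence then depends on the order in which it is scored.

Classical theory suggests that this defect should be removable at no cost, because every incoherent forecast is dominated by a coherent one (Predd et al., 2009). That argument ignores computation. Existing remedies enumerate completions, achieve consistency only approximately, or restrict the architecture. To our knowledge, it has not been known whether an accurate masked model can be converted efficiently into an accurate and consistent one.

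The hardness of exact marginalization does not answer this question, because a repair need not marginalize any prescribed distribution. It can choose its own joint distribution, and it can perturb that choice to make the required sums easy. A lower bound must exclude all such choices.

In this paper, we prove such lower bounds. A consistent model can compute the probability of a partly masked sequence in two ways: by a short chain of predictions, or by summing over completions. The first way inspects little information. Using random masks and truncated inclusion–exclusion, we show that the probability of a typical complete sequence must then ignore whether that sequence belongs to the support of the data. The paper proceeds as follows.

- Sections 2 and 3 review earlier work and define black-box repairs.
- Section 4 shows that consistency has no statistical cost, and gives a sharp bound on global inconsistency in terms of adjacent swaps.
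- Section 5 proves that exact consistency needs exponentially many calls, and that enumeration has the optimal exponent at small mask ratios.
- Section 6 determines the optimal exponent for approximate consistency.

Proofs not given in the text are in Appendix A.

## 2. Related Work

*Inconsistency of Masked Models in Practice.* Uria et al. (2014) observed that one any-order network defines different distributions for different orders. Goyal et al. (2022) turn a masked model into an energy function and sample from it by Metropolis–Hastings. Torroba Hennigen and Kim (2023) derive explicit joint distributions for two masked tokens, where exact computation is feasible. Liu et al. (2024) train a network to output marginals under a self-consistency penalty. Zhang et al. (2026) study how model error creates sensitivity to the decoding order.

*Theory of Compatible Conditionals.* Conditions for the existence of a joint distribution go back to Brook (1964) and Arnold and Press (1989). For masked models, Majid et al. (2025) characterize exact consistency through autoregressive and swap conditions. Our Theorem 1 is a quantitative version of the swap criterion. Cai and Shi (2026) study when masked prediction identifies the joint distribution. These works do not bound the cost of evaluating a consistent model.

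*Computational Limits.* The closest lower bounds concern tractable probabilistic models. Martens and Medabalimi (2014) and Leland and Choi (2025) prove size lower bounds for decomposable circuits. Leland and Choi also show that approximating an arbitrary distribution by any tractable model is NP-hard, and Kim et al. (2025) exhibit hard masked prediction problems. In these last two results, approximate inference is already hard. We allow every architecture and supply all approximate conditionals for free, so consistency is the only source of difficulty.

Our notion of repair follows the local filters of Saks and Seshadhri (2010). The $\delta^{-2}$ lower bound for estimating a prescribed average is classical (Canetti et al., 1995), but here the repair chooses what to average. Our proofs use truncated inclusion–exclusion (see Linial and Nisan, 1990) and the presampling method of Unruh (2007) and Coretti et al. (2018).

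## 3. Mathematical Formulation for Masked Models and Their Repair

In this section, we define masked models, our measures of their quality, and the class of repairs. Sequences lie in $\{0,1\}^n$, and $\log$ is the natural logarithm.

### 3.1 Masked Models

A *context* $x_S$ assigns values to a visible set $S\subseteq[n]$. We identify it with the subcube of its completions. A *masked model* $q$ gives a distribution $q_i(\cdot\mid x_S)$ on $\{0,1\}$ for every context and every $i\notin S$. One *call*, or forward pass, returns these distributions for one context.

Decoding in an order $\sigma$ generates the distribution
$$
q_\sigma(x)=\prod_{k=1}^n q_{\sigma(k)}\big(x_{\sigma(k)}\mid x_{\{\sigma(1),\dots,\sigma(k-1)\}}\big).
$$
The marginal of $q_\sigma$ on the first $k$ positions of $\sigma$ is the product of the first $k$ factors. We call it a *prefix probability*. It costs at most $n$ calls.

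The model is *consistent* if all $q_\sigma$ equal one distribution $P$. Equivalently, it returns the conditionals of $P$ on every context of positive probability.

For a data distribution $p$ and independent uniform orders $\sigma,\tau$, define
$$
\mathrm{Inc}(q)=\mathbb E_{\sigma,\tau}\mathrm{TV}(q_\sigma,q_\tau),\qquad
\mathcal L_p(q)=\mathbb E_\sigma \mathrm{KL}(p\,\|\,q_\sigma),\qquad
\mathrm{Ov}_p(q)=1-\mathbb E_\sigma\mathrm{TV}(p,q_\sigma).
$$
These are the *inconsistency*, the *excess loss* of the standard any-order objective, and the *overlap* with the data.

We call $q$ *$\varepsilon$-accurate* for $p$ if
$$
e^{-\varepsilon}p(x_i\mid x_S)\le q_i(x_i\mid x_S)\le e^{\varepsilon}p(x_i\mid x_S)
\qquad\text{whenever }p(x_S)>0 .
$$
In that case $e^{-n\varepsilon}p\le q_\sigma\le e^{n\varepsilon}p$ for every $\sigma$. Hence $\mathcal L_p(q)\le n\varepsilon$ and $\mathrm{Inc}(q)\le 2n\varepsilon$.

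### 3.2 Black-Box Repairs

A *$(t,s)$-repair*, with $t\ge1$, turns $q$ into a masked model $r$ in two stages.

1. It draws a random seed $\omega$ and stores an $s$-bit summary $z$, which may be an arbitrary function of $\omega$ and the whole of $q$.
2. Given $\omega$, $z$ and a context, it makes at most $t$ adaptive calls to $q$ and returns the predictions of $r$ for that context.

No other state is kept between forward passes, so $r$ is a function of the context. Computation is unlimited in both stages. The definition covers ensembling over orders, Monte Carlo corrections, distillation into a model with $s$ bits of parameters, and combinations of these. Expectations of quantities involving $r$ are over $\omega$ unless stated otherwise.

## 4. Consistency Is Statistically Free

In this section, we set computation aside. We show that a nearly consistent model is close to a joint distribution, and that some consistent model always does at least as well.

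*Adjacent Swaps Control Global Inconsistency.* Let $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and let $\sigma^k$ be $\sigma$ with steps $k$ and $k+1$ exchanged. The *swap defect* is
$$
\mathrm{Sw}(q)=\sum_{k=1}^{n-1}\mathbb E_\sigma\, h^2(q_\sigma,q_{\sigma^k}).
$$
The two products in each term share all but two factors. Each term is therefore the expected discrepancy between the two ways of filling two positions, at a context generated by the model.

**Theorem 1.** *For $n\ge2$, every masked model satisfies*
$$
\mathbb E_{\sigma,\tau}\,h^2(q_\sigma,q_\tau)\le\frac{\mathrm{Sw}(q)}{4\sin^2(\pi/2n)},
$$
*and the constant is optimal for every $n$. In particular, some distribution $P$ has $\mathbb E_\sigma h^2(q_\sigma,P)\le n^2\,\mathrm{Sw}(q)/4$, and $\mathrm{Inc}(q)\le\frac n2\sqrt{\mathrm{Sw}(q)}$.*

*Some Consistent Model Is Never Worse.* The next statement is the familiar property of logarithmic pooling (Heskes, 1998).

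**Proposition 2.** *For every masked model $q$ there is a consistent model $r$ with $\mathcal L_p(r)\le\mathcal L_p(q)$ for all $p$.*

Indeed, let $G(x)=\exp\mathbb E_\sigma\log q_\sigma(x)$. Jensen's inequality gives $Z=\sum_xG(x)\le1$. If $Z>0$, the conditionals of $G/Z$ have excess loss $\mathcal L_p(q)+\log Z$. If $Z=0$, then $\mathcal L_p(q)=\infty$ for all $p$.

Thus any obstacle to consistency must be computational.

## 5. Exact Consistency Requires Exponentially Many Calls

Section 5.1 shows that no efficient repair comes close to Proposition 2. Section 5.2 identifies the precise dependence on the number of masked positions.

### 5.1 Efficient Consistent Models Lose a Constant per Token

**Theorem 3.** *Let $n$ be sufficiently large and $\varepsilon=2^{-n/200}$. Suppose a $(2^{n/200},2^{n/2})$-repair has $\mathbb E\,\mathrm{Inc}(r)\le2^{-n/2}$ on every $\varepsilon$-accurate input. Then there are a distribution $p$ and an $\varepsilon$-accurate model $q$ for it such that*
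$$
\mathcal L_p(q)\le n2^{-n/200},\qquad
\mathbb E\,\mathcal L_p(r)\ge \frac n{300},\qquad
\mathbb E\,\mathrm{Ov}_p(r)\le5\cdot2^{-n/200}.
$$

*Proof Sketch.* Let $p$ be uniform on a sparse random set $A$. The model $q$ returns the true conditionals when few positions are masked. Otherwise the true conditionals are very close to $1/2$, and $q$ returns $1/2$. Each call thus depends on few entries of $A$.

Suppose the repair is consistent with joint distribution $f$. Mask $\ell$ random positions of a random sequence $x$, and let $C$ be the resulting subcube. A polynomial $K$ of degree $k$ with $K(0)=1$ and $K(1)=\dots=K(k)=0$ gives an identity
$$
f(x)+\sum_{y\in C:\ |x-y|>k}K(|x-y|)f(y)=\sum_B c_B(x)f(B).
$$
Here $|x-y|$ is the Hamming distance, and $B$ ranges over a small family of large subcubes of $C$.

Now change whether $x$ belongs to $A$. By consistency, each $f(B)$ is a prefix probability. These computations together inspect a tiny fraction of $C$, so the right side is unlikely to change. The computation of $f(y)$ does not know the mask, so the distant points it inspects are unlikely to lie in $C$. The sum on the left is therefore unlikely to change either. Hence $f(x)$ usually ignores whether $x\in A$.

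The input in Theorem 3 is almost perfect, yet the repaired model is almost disjoint from the data. The same argument separates polynomial-size masked models from all consistent models of moderately exponential size, relative to a random oracle.

**Corollary 4.** *Fix $c\ge1$. Let $A$ contain each sequence independently with probability $\kappa$, the power of two in $(n^{-2c}/2,n^{-2c}]$, and let $p$ be uniform on $A$. With probability $1-O(n^{-c})$, both of the following hold for circuits with oracle gates for $A$.*

1. *A circuit of polynomial size computes an $n^{-c}$-accurate masked model for $p$.*
2. *Every consistent masked model computed by a circuit of size at most $2^{n/200}$ has total variation distance at least $1-n^{-c}$ from $p$.*

Removing the oracle would prove a major circuit lower bound. If $\#\mathrm P$ had polynomial-size circuits, then so would the exact conditionals of the left-to-right distribution of any polynomial-size model with dyadic outputs.

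### 5.2 The Effect of the Mask Size

Masked language models are often used with only a small fraction of the tokens hidden. Call $r$ *$L$-consistent* if, on all contexts with at most $L$ masked positions, it returns the conditionals of one strictly positive distribution $P$. Positivity holds automatically for softmax outputs. The *infilling loss* of such a model is
$$
\mathcal L^{L}_p(r)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x_S)\,\|\,P(\cdot\mid x_S)\big),
$$
where $S$ is a uniform set of size $n-L$ and $x\sim p$.

Enumeration gives an $L$-consistent repair. Mix the left-to-right distribution of $q$ with the uniform distribution, giving the latter weight $\varepsilon\le1/2$, and sum over all completions. This uses $n2^L$ calls. On an $\varepsilon$-accurate input, its infilling loss is at most $\mathrm{KL}(p\|P)\le(n+2)\varepsilon$.

**Theorem 5.** *For every $\alpha\in(0,1)$ there is $\rho_\alpha>0$ such that the following holds for large $n$ and $(30/\alpha)\log_2n\le L\le\rho_\alpha n$. Let $\varepsilon=2^{-\alpha L/10}$. If a $(2^{(1-\alpha)L},2^{n/2})$-repair returns an $L$-consistent model on every $\varepsilon$-accurate input, then on some such input*
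$$
\mathbb E\,\mathcal L_p^L(r)\ge\alpha L/20 .
$$

In this range $\varepsilon\le n^{-3}$. So $n2^L$ calls give vanishing loss, whereas $2^{(1-\alpha)L}$ calls give a constant loss per masked token.

## 6. Monte Carlo Has the Optimal Rate for Approximate Consistency

Since exact consistency is expensive, we now allow an inconsistency of $\delta$. The upper bound is a standard use of importance sampling, in the spirit of reductions from counting to sampling (Jerrum et al., 1986).

**Theorem 6.** *For $0<\varepsilon\le1/n$ and $0<\delta\le1$, there is a $(t,0)$-repair with $t=O(n^2+n^6\varepsilon^2/\delta^2)$ that satisfies, on every $\varepsilon$-accurate input,*
$$
\mathbb E\,\mathrm{Inc}(r)\le\delta,\qquad
\mathbb E\,\mathcal L_p(r)\le n\varepsilon+\delta/2,\qquad
\mathbb E\,\mathrm{Ov}_p(r)\ge1-n\varepsilon-\delta/2 .
$$

This repair estimates the marginals of one fixed distribution. A better choice of distribution might be expected to give a faster rate, perhaps polylogarithmic in $1/\delta$. The next theorem excludes this, even if the repair may move a constant distance from the data.

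**Theorem 7.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for large $n$, all $\varepsilon\in(0,1]$ and all $\delta\in[2^{-c_\alpha n},1]$. If a $(t,2^{n/2})$-repair has $\mathbb E\,\mathrm{Inc}(r)\le\delta$ and $\mathbb E\,\mathrm{Ov}_p(r)\ge1/2$ whenever its input is $\varepsilon$-accurate for $p$, then*
$$
t\ \ge\ \frac{\varepsilon^2}{2^{33}\,n^3\,\delta^{2-\alpha}} .
$$

Together, Theorems 6 and 7 show that the optimal exponent of $1/\delta$ is two. By Theorem 1, the lower bound also applies to any repair whose expected swap defect is at most $4\delta^2/n^2$. Enforcing only local swap conditions therefore does not avoid the cost.

## 7. Conclusion

Consistency costs nothing statistically, but black-box repairs need exponentially many calls to achieve it. Enumeration has the optimal exponent for exact consistency at small mask ratios, and Monte Carlo has the optimal exponent for approximate consistency. An inconsistent masked model can thus be far more accurate than every efficient consistent model built on it.

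These are worst-case results for black-box or oracle access. They leave room for methods that exploit the structure of a particular network or data distribution.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

The interchange process on a path with $n$ vertices has the same spectral gap as the random walk on that path, namely $\lambda=4\sin^2(\pi/2n)$ (Bacher, 1994; Caputo et al., 2010). That is, every real function $F$ of orders satisfies
$$
\lambda\,\mathbb E_{\sigma,\tau}(F(\sigma)-F(\tau))^2\le\sum_{k=1}^{n-1}\mathbb E_\sigma(F(\sigma)-F(\sigma^k))^2. \tag{1}
$$
Apply (1) to $F(\sigma)=\sqrt{q_\sigma(x)}$ and sum over $x$. This gives the main inequality. The two consequences follow from $\sin(\pi/2n)\ge1/n$, by taking $P=q_\tau$ for the best $\tau$ and by using $\mathrm{TV}\le h$.

For optimality, let $g(k)=\cos(\pi(k-\frac12)/n)$. This is an eigenvector of the path Laplacian with eigenvalue $\lambda$, so $F(\sigma)=g(\sigma^{-1}(1))$ gives equality in (1). Set $q_1(1\mid x_S)=\sin^2(\pi/4+a\,g(|S|+1))$ for a small $a>0$, and make all other predictions uniform. Then
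$$
h^2(q_\sigma,q_\tau)=2-2\cos\big(a(F(\sigma)-F(\tau))\big).
$$
As $a\to0$, the ratio of the two sides in the theorem tends to one. ∎

### A.2 The Hard Instance and Three Tools

*The Instance.* Let $\kappa$ be a power of two in $[2^{-n/2},1/2]$, and let $\varepsilon\in(0,1]$. The set $A$ contains each sequence independently with probability $\kappa$, and $p$ is uniform on $A$. Let $d$ be the least integer with $2^d\ge144n/(\kappa\varepsilon^2)$. In every application below, $d\le n$.

On a context with at most $d$ masked positions and a completion in $A$, the model $q^A$ returns the conditionals of $p$. On all other contexts it returns uniform predictions.

Call $A$ *typical* if every subcube $B$ of dimension at least $d$ has $|A\cap B|\in(1\pm\varepsilon/4)\kappa|B|$. By the Chernoff bound and a union bound over the $3^n$ subcubes, $A$ fails to be typical with probability at most $2\cdot3^ne^{-3n}\le2^{-n}$. For typical $A$, every conditional of $p$ with more than $d$ masked positions lies in $(1\pm\varepsilon/4)/2$. Thus $q^A$ is $\varepsilon$-accurate.

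A *query* asks whether a sequence belongs to $A$. A call to $q^A$ needs at most $2^d$ queries. Hence a forward pass of a $(t,s)$-repair needs at most $T/n$ queries, and a prefix probability needs at most $T$, where
$$
T=288\,n^2t/(\kappa\varepsilon^2). \tag{2}
$$
We may assume that the repair respects its budget and returns distributions for every pair $(z,A)$, even if $z$ is not the summary of $A$.

*Decision Trees.* We use two elementary facts about a deterministic query algorithm.

- **(D1)** Whether it queries $x$ does not depend on $1_A(x)$. If it does not query $x$, its output does not depend on $1_A(x)$ either.
- **(D2)** If the entries of $A$ are independent, then conditioning on the transcript leaves the unqueried entries independent, with their original laws.

*Presampling.* Call a random set *$u$-fixed* if membership is prescribed on a set $F$ of at most $u$ points and is independent Bernoulli$(\kappa)$ elsewhere.

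**Lemma 8** (Coretti et al., 2018, Lemma 1). *Let $z=z(A)$ have $s$ bits, and let $u$ be a positive integer. For each value of $z$ there is a mixture $A'_z$ of $u$-fixed sets with the following property. For every randomized test that receives $z$ and makes at most $T'$ queries, the acceptance probabilities on $(z,A)$ and on $(z,A'_z)$ differ by at most $T'(s+n)/u+2^{-n}$.*

The cited lemma concerns uniform functions into a finite range and has error $(s+\log_2(1/\gamma))T'/u+\gamma$ for $T'<u$. We take a range of size $1/\kappa$, let $A$ be the preimage of one value, and put $\gamma=2^{-n}$. For $T'\ge u$ the claim is trivial. We always use $u=\kappa^22^n$.

*Truncated Inclusion–Exclusion.* Fix $1\le k<\ell\le n/2$ and let $N=\sum_{j\le k}\binom\ell j$. If $k\le\beta\ell$ with $\beta\le1/2$, then $N\le2^{H(\beta)\ell}$, where $H$ is the binary entropy. Define
$$
K(j)=\prod_{i=1}^k(1-j/i).
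$$
Then $K(0)=1$, $K(1)=\dots=K(k)=0$, and $|K(j)|=\binom{j-1}k$ for $j>k$.

Let $C$ be a subcube with free positions $i_1,\dots,i_\ell$. For $J\subseteq[\ell]$ with $|J|\le k$, put
$$
B(C,J)=\{y\in C: y_{i_j}=1\text{ for all }j\in J\}.
$$
For $x\in C$, the function $y\mapsto K(|x-y|)$ has degree at most $k$ in the free bits. Expanding it in multilinear monomials gives, for every function $f$ on $C$,
$$
\sum_{y\in C}K(|x-y|)f(y)=\sum_{|J|\le k}c_J(x)\,f(B(C,J)), \tag{3}
$$
where $f(B)=\sum_{y\in B}f(y)$. Möbius inversion gives $|c_J(x)|\le2^k\binom\ell k\le N^2$.

### A.3 The Main Inequality

Write $\tilde p=1_A/(\kappa2^n)$ and $\widetilde{\mathrm{Ov}}(r)=\mathbb E_\sigma\sum_x\min\{\tilde p(x),r_\sigma(x)\}$. In this subsection, expectations include the randomness of $A$.

**Lemma 9.** *Let $A$ be $u$-fixed. Let $r$ be a masked model whose forward pass is a deterministic algorithm with at most $T/n$ queries. Then*
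$$
\mathbb E\,\widetilde{\mathrm{Ov}}(r)\le\kappa+\frac u{\kappa2^n}+\frac{NT}{2^\ell}+T\Big(\frac{\ell}{n-\ell}\Big)^{k+1}+3N^3\sqrt{n2^\ell}\;\mathbb E\,\mathrm{Inc}(r)+2^{-n}.
$$

*Proof.* Draw uniform orders $\sigma,\tau$ independently of each other and of $A$, and let $f=r_\sigma$. Let $i_1,\dots,i_\ell$ be the last $\ell$ positions of $\tau$. Masking them partitions the cube into $2^{n-\ell}$ subcubes $C$.

For $|J|\le k$, form $\tau_J$ from $\tau$ by moving the positions $i_j$ with $j\in J$ ahead of the other masked positions, keeping their relative order. This permutes the ranks in a fixed way, so $\tau_J$ is uniform and independent of $(\sigma,A)$. The number
$$
m(C,J)=r_{\tau_J}(B(C,J))
$$
is a prefix probability, so it costs at most $T$ queries.

For each $C$, let $\mathcal H_C$ be the transcript of computing all $N$ numbers $m(C,J)$. Let $R_C$ consist of the points of $C$ that are queried in $\mathcal H_C$ or lie in the prescribed set $F$. Put $R=\bigcup_CR_C$ and $\xi=1_A-\kappa$.

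*Step 1: reduction to a correlation.* Let $D=\sum_{x\notin R}f(x)\xi(x)$. Then
$$
\sum_x\min\{\tilde p(x),f(x)\}\le\tilde p(R)+f(A\setminus R)\le\tilde p(R)+\kappa+D .
$$
For $x\notin F$, the event $x\in R$ is independent of $1_A(x)$ by (D1). Also $|R\setminus F|\le2^{n-\ell}NT$. Therefore
$$
\mathbb E\,\tilde p(R)\le\frac u{\kappa2^n}+\frac{NT}{2^\ell}.
$$

*Step 2: distant pairs contribute little.* Define
$$
G=\sum_C\ \sum_{x\in C\setminus R_C}\ \sum_{y\in C}K(|x-y|)f(y)\xi(x).
$$
The terms with $x=y$ sum to $D$, and the terms with $1\le|x-y|\le k$ vanish.

Let $Q_y$ be the set of points queried in computing $f(y)$. Fix $\sigma,\tau$ and $x\notin F$. By (D1), the variable $f(y)1[x\notin Q_y]1[x\notin R]$ does not depend on $1_A(x)$. Its product with $\xi(x)$ has mean zero. So only terms with $x\in Q_y$ contribute to $\mathbb E(G-D)$, and in these we bound $|\xi(x)|1[x\notin R]$ by one.

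The pair $(f,Q_y)$ depends only on $(\sigma,A)$. Over the independent order $\tau$, two points at distance $j$ lie in the same subcube with probability at most $\rho^j$, where $\rho=\ell/n$. For $j>k$,
$$
|K(j)|\rho^j\le\sum_{i>k}\binom{i-1}k\rho^i=\Big(\frac\rho{1-\rho}\Big)^{k+1}.
$$
Since $\sum_yf(y)|Q_y|\le T$, we obtain
$$
|\mathbb EG-\mathbb ED|\le T\Big(\frac\ell{n-\ell}\Big)^{k+1}.
$$

*Step 3: consistency makes $G$ small.* By (3),
$$
G=\sum_{C,J}f(B(C,J))\,\Psi(C,J),\qquad\Psi(C,J)=\sum_{x\in C\setminus R_C}c_J(x)\xi(x).
$$
Condition on $\sigma,\tau$ and $\mathcal H_C$. Then $m(C,J)$ is fixed. By (D2), $\Psi(C,J)$ is a sum of at most $2^\ell$ independent centered variables, each with range at most $N^2$. It follows that $\mathbb E[m(C,J)\Psi(C,J)]=0$, and hence
$$
\mathbb EG=\mathbb E\sum_{C,J}\big(f(B(C,J))-m(C,J)\big)\Psi(C,J).
$$

Hoeffding's inequality gives $\Pr\big(|\Psi(C,J)|>N^2\sqrt{2n2^\ell}\big)\le2e^{-4n}$. There are at most $2^n$ pairs $(C,J)$, and $|\Psi(C,J)|\le N^22^\ell$ always. For each $J$, the sets $B(C,J)$ are disjoint, so
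$$
\sum_C|f(B(C,J))-m(C,J)|\le2\,\mathrm{TV}(r_\sigma,r_{\tau_J}).
$$
The right side is at most $2$ and has mean $2\,\mathbb E\,\mathrm{Inc}(r)$. Splitting according to whether some $\Psi$ exceeds the Hoeffding threshold yields
$$
|\mathbb EG|\le2\sqrt2\,N^3\sqrt{n2^\ell}\;\mathbb E\,\mathrm{Inc}(r)+4N^32^{\ell}2^ne^{-4n}.
$$
Because $N\le2^\ell\le2^{n/2}$, the last term is at most $4\cdot8^ne^{-4n}\le2^{-n}$. Combining the three steps proves the lemma. ∎

**Lemma 10.** *Let $A$ have independent Bernoulli$(\kappa)$ entries. Suppose $r$ uses a seed, an $s$-bit summary of $A$, and at most $T/n$ queries per forward pass, where $T\ge n$. If $\mathbb E\,\mathrm{Inc}(r)\le\delta+2^{-n}$, then $\mathbb E\,\widetilde{\mathrm{Ov}}(r)\le\Gamma$, where*
$$
\Gamma=2\kappa+\frac{NT}{2^\ell}+T\Big(\frac\ell{n-\ell}\Big)^{k+1}+4N^3\sqrt{n2^\ell}\,(\delta+\eta),\qquad\eta=\frac{4T(s+n)}{\kappa^22^n}.
$$

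*Proof.* Fix the seed. Both $\widetilde{\mathrm{Ov}}(r)$ and $\mathrm{Inc}(r)$ are acceptance probabilities of tests with at most $2T$ queries. Each test draws $\sigma,\tau$ and $x\sim r_\sigma$. The first accepts with probability $\min\{1,\tilde p(x)/r_\sigma(x)\}$, and the second with probability $(1-r_\tau(x)/r_\sigma(x))_+$.

By Lemma 8, replacing $A$ by $A'_z$ changes each expectation by at most $\eta_0=\eta/2+2^{-n}$. Apply Lemma 9 to each value of $z$ and each component of the mixture. Then average over these and over the seed. The claim follows because $\eta_0+2^{-n}\le\eta$. ∎

Now consider a repair with $\mathbb E_\omega\mathrm{Inc}(r)\le\delta$ on all $\varepsilon$-accurate inputs. Run on $q^A$, it satisfies the hypothesis of Lemma 10 with $T$ as in (2). For typical $A$ we have $p\le\frac43\tilde p$. Consequently, some typical $A$ has
$$
\mathbb E_\omega\,\mathrm{Ov}_p(r)\le\frac{4\Gamma}{3(1-2^{-n})}\le2\Gamma. \tag{4}
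$$

To pass from overlap to loss, we use the inequality $\sum_x\min\{P,Q\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). With Jensen's inequality it gives, for random distributions $P,Q$,
$$
\mathbb E\,\mathrm{KL}(P\|Q)\ge-\log\Big(2\,\mathbb E\sum_x\min\{P,Q\}\Big). \tag{5}
$$

### A.4 Proofs of Theorem 3 and Corollary 4

Take $\kappa\in(\varepsilon/2,\varepsilon]$, $\ell=\lfloor n/5\rfloor$ and $k=\lfloor\ell/10\rfloor$. Then (2) gives $T\le576n^22^{0.02n}$. Since $H(1/10)<0.47$, we have $N\le2^{0.094n}$. Also $\ell/(n-\ell)\le1/4$. Therefore
$$
\frac{NT}{2^\ell}=O(n^22^{-0.086n}),\qquad
T\Big(\frac\ell{n-\ell}\Big)^{k+1}=O(n^22^{-0.02n}),
$$
$$
N^3\sqrt{n2^\ell}\le\sqrt n\,2^{0.382n},\qquad
\delta+\eta=O(n^22^{-0.47n}).
$$
Thus $\Gamma\le2\kappa+O(n^22^{-0.02n})$. For large $n$, (4) gives expected overlap at most $5\cdot2^{-n/200}$. By (5), the expected excess loss is at least $(n/200)\log2-\log10\ge n/300$. This proves Theorem 3.

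For the corollary, take $\varepsilon=n^{-c}$. The model $q^A$ has polynomial size and is $\varepsilon$-accurate for typical $A$. Let $z(A)$ describe a circuit that maximizes $\widetilde{\mathrm{Ov}}$ among circuits of the allowed size that are consistent with oracle $A$. This description has fewer than $2^{n/2}$ bits.

Apply Lemma 10 with the same $\ell$ and $k$, with $T=n2^{n/200}$ and $\delta=0$. The expected maximum is at most $2\kappa+2^{-\Omega(n)}$. By Markov's inequality, the maximum exceeds $\frac34n^{-c}$ with probability $O(n^{-c})$. The bound $p\le\frac43\tilde p$ for typical $A$ completes the proof. ∎

### A.5 Proof of Theorem 5

*Parameters.* Choose $\beta\in(0,1/2]$ with $H(\beta)\le0.4\alpha$, and set $\rho_\alpha=\min\{1/20,2^{-2/\beta}\}$. Take $\ell=L$, $k=\lfloor\beta L\rfloor$ and $\kappa\in(\varepsilon/2,\varepsilon]$. For large $n$ we have $576n^2\le n^3\le2^{0.1\alpha L}$, so (2) gives $T\le2^{(1-0.6\alpha)L}$. In particular $d\le L$, and
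$$
\frac{2NT}{2^L}\le2\varepsilon^2\le\kappa,\qquad T(L/n)^{k+1}\le2^{-L}\le\kappa. \tag{6}
$$
On contexts with at most $L$ masked positions, replace any prediction that is not strictly positive by the uniform one. This leaves $L$-consistent outputs unchanged. Fix the seed.

*Unnormalized probabilities.* Following Brook (1964), move from $0^n$ to $y$ by changing bits from left to right. At each changed position $i$, take the ratio $r_i(1\mid\cdot)/r_i(0\mid\cdot)$ with all other current bits visible. Let $w(y)$ be the product of these ratios. It costs at most $T$ queries.

Let $C$ be a subcube of dimension $L$, and let $y^C$ be its completion by ones. For $B=B(C,J)$, define $W(B)=w(y^C)/r(y^C\mid B)$. The denominator is the probability of completing $B$ to $y^C$ from left to right. This costs at most $2T$ queries. Call $C$ *valid* if $W(B(C,J))=w(B(C,J))$ for all $|J|\le k$. Finally, let
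$$
g(y)=\frac{w(y)}{w(C)},\qquad V=\sum_{y\in C}\min\Big\{\frac{1_A(y)}{\kappa2^L},\,g(y)\Big\}\in[0,1].
$$

For typical $A$ with its own summary, $r$ is $L$-consistent. Then $w(y)=P(y)/P(0^n)$ and $W(B)=P(B)/P(0^n)$. So every $C$ is valid and $g=P(\cdot\mid C)$.

Let $C$ be uniformly random. Its validity and the value $V$ can each be computed with at most $3\cdot4^L$ queries. Lemma 8 therefore applies with error
$$
\eta_1=\frac{3\cdot4^L(2^{n/2}+n)}{\kappa^22^n}+2^{-n}.
$$
Since $\kappa\ge2^{-L}$ and $L\le n/20$, we have $\eta_1+2^{-n}\le\kappa^2$ for large $n$. Hence, under $A'_z$, the subcube $C$ is invalid with probability at most $\kappa^2$.

*Changing one entry.* Fix $z$ and a $u$-fixed component with prescribed set $F$. Draw $x$ uniformly from $C$, so that $x$ is uniform on the cube and independent of the mask. For $x\notin F$, superscripts $1$ and $0$ refer to the set with $x$ inserted and removed. Consider three bad events.

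- **(a)** Computing some $W(B(C,J))$ queries $x$. This has probability at most $2NT/2^L\le\kappa$.
- **(b)** Computing $w(y)$ queries $x$, for some $y\in C$ with $|x-y|>k$. There are at most $2^nT$ pairs $(y,x)$ such that $w(y)$ queries $x$, and they do not depend on the mask. So this has probability at most $T(L/n)^{k+1}\le\kappa$.
- **(c)** We have $x\notin F$, and $C$ is invalid in one of the two versions. Each version has probability at least $\kappa$, so this has probability at most $\Pr(C\text{ invalid})/\kappa$.

By (D1), these events do not depend on $1_A(x)$. Suppose none occurs, and apply (3) to $w^1$ and to $w^0$. The right sides agree, because (a) and (c) fail. The distant terms on the left agree, because (b) fails. Hence $w^1(x)=w^0(x)$. The case $J=\emptyset$ gives $w^1(C)=w^0(C)$, and so $g^1(x)=g^0(x)$.

Now $\mathbb EV=\mathbb E\big[1_A(x)\min\{1/\kappa,2^Lg(x)\}\big]$. Points of $F$ contribute at most $u/(\kappa2^n)=\kappa$. The remaining points contribute
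$$
\mathbb E\big[1_{x\notin F}\min\{1,\kappa2^Lg^1(x)\}\big]\le\Pr(\text{bad})+\kappa\,\mathbb E\big[1_{x\notin F}2^Lg^0(x)\big]\le\Pr(\text{bad})+\frac\kappa{1-\kappa}.
$$
The last step uses $\mathbb E[2^Lg(x)]=1$. Averaging over $z$ and the components gives $\mathbb EV\le6\kappa$ under $A'_z$. Thus $\mathbb EV\le7\kappa$ under $A$, for every seed.

*Conclusion.* For typical $A$, we have $p(C)\le\frac532^{L-n}$ and $p(y\mid C)\le\frac43\cdot1_A(y)/(\kappa2^L)$. Hence, for some typical $A$, the expected overlap of $p(\cdot\mid x_S)$ and $P(\cdot\mid x_S)$ under $x\sim p$ is at most
$$
\frac{20}9\cdot\frac{7\kappa}{1-2^{-n}}\le16\varepsilon .
$$
By (5), the expected infilling loss is at least $(\alpha L/10)\log2-\log32$. This exceeds $\alpha L/20$ for large $n$. ∎

### A.6 Proof of Theorem 6

Let $P$ be the left-to-right distribution of $q$. To estimate $P(B)$ for a context $B$, choose an order $\pi$ that lists its visible positions first, and compute the prefix probability $q_\pi(B)$.

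If $q_\pi(B)=0$, then $P(B)=0$, and we set $\widehat P(B)=0$. Otherwise use the seed to draw independent completions $y^1,\dots,y^M\sim q_\pi(\cdot\mid B)$, and set
$$
\widehat P(B)=\frac{q_\pi(B)}M\sum_{j=1}^M\frac{P(y^j)}{q_\pi(y^j)} .
$$
The distributions $P$, $q_\pi$ and $p$ have the same support, so the estimate is unbiased. Each weight lies in $[e^{-2n\varepsilon},e^{2n\varepsilon}]$. Thus $\zeta_B=\widehat P(B)/P(B)$ is an average of $M$ independent variables with mean one and values in $[e^{-4n\varepsilon},e^{4n\varepsilon}]$. As $n\varepsilon\le1$, there is an absolute constant $C_0$ with
$$
\mathbb E|\log\zeta_B|\le C_0\,n\varepsilon/\sqrt M .
$$
Put $\zeta_B=1$ when $P(B)=0$.

For a context $x_S$ and $i\notin S$, let $B_0,B_1$ be its two extensions at position $i$. Return $r_i(v\mid x_S)\propto\widehat P(B_v)$, or the uniform distribution if both estimates vanish. A forward pass uses $O(n^2M)$ calls.

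When $P(B_v)>0$, the ratio $r_i(v\mid x_S)/P(x_i=v\mid x_S)$ equals $\zeta_{B_v}$ divided by a convex combination of $\zeta_{B_0}$ and $\zeta_{B_1}$. Its logarithm has absolute value at most $|\log\zeta_{B_0}|+|\log\zeta_{B_1}|$. Take $M=\lceil16C_0^2n^4\varepsilon^2/\delta^2\rceil$. Summing over the $n$ steps shows that, for every $\sigma$ and every $x$ in the support of $p$,
$$
\mathbb E\,\big|\log(r_\sigma(x)/P(x))\big|\le\delta/2 .
$$
Since $\mathrm{TV}(r_\sigma,P)=\mathbb E_P(1-r_\sigma/P)_+\le\mathbb E_P|\log(r_\sigma/P)|$, we get $\mathbb E\,\mathrm{TV}(r_\sigma,P)\le\delta/2$. The three claims follow from these two bounds, the triangle inequality, and $P\ge e^{-n\varepsilon}p$. ∎

### A.7 Proof of Theorem 7

Choose $\beta\in(0,1/10]$ so small that $\lambda=H(\beta)$ satisfies
$$
\theta:=\frac{1-\lambda}{1+6\lambda}\ge1-\frac\alpha2 .
$$
Note that $\lambda\le1/2$. Set $c=c_\alpha=\min\{1/30,\,2^{-1/\beta}/10\}$ and $\kappa=1/16$. Then (2) gives $T=4608n^2t/\varepsilon^2$.

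If $T>\delta^{-2}$, the theorem follows at once. Otherwise $T\le2^{2cn}$. Take
$$
\ell=\Big\lceil\frac{\log_2(32T)}{1-\lambda}\Big\rceil,\qquad k=\lfloor\beta\ell\rfloor .
$$
For large $n$ we have $k\ge1$ and $d\le\ell\le5cn$, and hence $\ell/(n-\ell)\le2^{-1/\beta}$. Using $N\le2^{\lambda\ell}$, we obtain
$$
\frac{NT}{2^\ell}\le\frac1{32},\qquad
T\Big(\frac\ell{n-\ell}\Big)^{k+1}\le\frac T{2^\ell}\le\frac1{32},\qquad
4N^3\sqrt{n2^\ell}\,\eta=O\big(\sqrt n\,2^{(12c-1/2)n}\big)\le\frac1{32}.
$$

The overlap assumption and (4) give $\Gamma\ge1/4$. Since $2\kappa=1/8$, the remaining term of $\Gamma$ must satisfy $4N^3\sqrt{n2^\ell}\,\delta\ge1/32$. Therefore
$$
2^{(1+6\lambda)\ell}\ge\frac{2^{-14}}{n\delta^2}.
$$
By the choice of $\ell$,
$$
64T\ge2^{(1-\lambda)\ell}\ge\Big(\frac{2^{-14}}{n\delta^2}\Big)^\theta\ge\frac{2^{-14}}{n\,\delta^{2-\alpha}} .
$$
Substituting the value of $T$ and using $4608<2^{13}$ proves the theorem. ∎
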